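# Stable Matching with Ties: Geometry and Comb Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sethuraman, Teo, and Qian showed that a fractional solution of the stable admissions problem can be packed into bins so that every horizontal cut is a stable matching. They asked whether this structure survives indifference. We prove that it does for strong stability and super-stability, in two-sided many-to-many markets whose choice correspondences are substitutable and size monotone under every tie-breaking. Each contract becomes a rectangle, which either of its two agents can construct from its own preferences and its own share of the fractional solution. Every horizontal cut is a lottery over strongly stable matchings. It follows that an explicit system of comb inequalities describes the convex hull of these matchings. The system uses auxiliary height variables, which can be eliminated when the agents on one side have quota one. In markets without two sides the rectangles persist and the system is half-integral. Weak stability is not covered.

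*Key words:* stable matching; ties; strong stability; choice correspondence; comb inequalities; fairness

*MSC subject classification:* 90C57, 90C27, 91B68

## 1. Introduction

The stable matchings of Gale and Shapley [11] have a simple polyhedral theory. Vande Vate [27] and Rothblum [23] described their convex hull in the one-to-one case, and Roth et al. [21] explained the description by duality. Teo and Sethuraman [26] arranged any fractional solution along the unit interval so that each point yields a stable matching. For university admissions, the inequalities are the combs of Baïou and Balinski [2], and the arrangement is the main theorem of Sethuraman et al. [25, Theorem 3.1]. There, each university stacks its fractional students greedily in bins, one per seat, and each horizontal line meets a stable matching.

Several extensions are known for strict preferences. Huang [14] treated laminar upper quotas and the many-to-many model. Fleiner [6, 7] gave implicit descriptions for matroid constraints and for $b$-matchings. Faenza and Zhang [5] described the polytope for substitutable, size-monotone choice functions through the rotation poset.

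With ties, Irving [16] distinguishes weak stability, strong stability, and super-stability. Optimizing over weakly stable matchings is NP-hard (Manlove et al. [20]). For one-to-one markets, Kunysz [19] described the strongly stable polytope, Hu and Garg [13] the super-stable polytope, and Kamiyama [17] a common generalization. Kamiyama [18] also gave an algorithm that decides existence under two matroid constraints. We know of no published linear description with ties beyond unit quotas.

### 1.1. Problem description, motivation, and results

Sethuraman et al. [25, §5] ask about three extensions of their geometry: to indifference, to many-to-many markets, and to substitutable preferences. We treat the three together, for strong stability and super-stability. Our assumption on preferences is that of Bando et al. [3]: however an agent breaks its ties, it obtains a substitutable, size-monotone choice function.

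Ties change the problem in kind. A greedy rule no longer determines which item to pack next, and a horizontal cut need not be integral. Moreover, the model now contains matroid intersection. Take two agents, each indifferent among all independent sets of its own matroid. The strongly stable matchings are then the common independent sets. By Rothvoß [24], the polytope need not have an extended formulation of polynomial size, so no description by a small order polytope, as in [5], is possible.

Under the assumption above, our results are as follows.

- We give a system of comb inequalities, each determined by the preferences of one agent, and a packing procedure that each agent runs alone. On any solution of the system, the two agents of a contract produce the same rectangle, up to reflection. In a two-sided market, every horizontal cut is a lottery over strongly stable matchings (Theorem 3.1).
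- The system is integral in two-sided markets and half-integral in all markets. In two-sided markets, a face of it describes the super-stable matchings (Theorem 3.2).
- When students have quota one, the system can be written in the assignment variables alone (Theorem 3.3). For universities with quotas and tied lists, it has two families of combs. They reduce to the inequalities of [2] without ties, and to those of [19] for unit quotas.
- The median and couples theorems of [25] extend to ties (§4).

The proof averages comb inequalities along a horizontal line, and then counts areas to show that the averages are tight. The count is in the spirit of the duality argument of [21], and rounding by a random height comes from [25, 26]. Imamura and Kawase [15] also decompose fractional allocations with ties by polymatroid intersection. They study ex ante stable allocations and lotteries over weakly stable ones, which is a different question.

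### 1.2. Organization of the paper

Section 2 presents the model and the inequalities. Section 3 proves the packing theorem and derives the polyhedral results. Section 4 treats fairness, couples, and separation.

## 2. The model

A *market* consists of a finite set of agents and a finite set $E$ of contracts. Each contract $e=vw$ involves two distinct agents, and parallel contracts are allowed. The market is *two-sided* if the agents split into "universities" $U$ and "students" $A$, with every contract joining the two sides. Let $E_v$ be the set of contracts of $v$, and put $S_v=S\cap E_v$. We write $\chi^S$ for the incidence vector of $S$, and $x(S)=\sum_{e\in S}x_e$.

Agent $v$ has a *choice correspondence* $C_v$. It assigns to each $X\subseteq E_v$ a nonempty family $C_v(X)$ of subsets of $X$, the equally good best choices from $X$. A *tie-breaking* is a vector $g\in\mathbb R^{E_v}$ whose subset sums are distinct. Let $C_v^g(X)$ be the member of $C_v(X)$ of largest $g$-weight. Throughout the paper we assume the following.

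**Assumption (S).** For every agent $v$, every tie-breaking $g$, and all $X\subseteq Y\subseteq E_v$,
$$C_v^g(Y)\cap X\subseteq C_v^g(X)\qquad\text{and}\qquad |C_v^g(X)|\le |C_v^g(Y)|.$$

These are the path-independent correspondences that obey the law of aggregate demand in [3]. They include all substitutable, size-monotone choice functions, and the correspondences of all M$^\natural$-concave (gross substitutes) valuations [3].

The basic example is a *responsive* agent. It has a weak order $\succeq_v$ on $E_v$ and a quota $q_v$ with $1\le q_v\le|E_v|$. From $X$ it chooses any $\min(q_v,|X|)$ best contracts.

### 2.1. Definitions and notation

We omit the index $v$ when only one agent is involved. Let $P(X)$ be the convex hull of the incidence vectors of the members of $C(X)$. Parts (a) and (b) of the next lemma are essentially in [3]; we include short proofs.

**Lemma 2.1.**

(a) *If $X\subseteq Y$ and some member of $C(Y)$ lies in $X$, then $C(X)=\{I\in C(Y): I\subseteq X\}$.*

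(b) *If $I$ and $J$ are adjacent vertices of $P(X)$, then $|I\setminus J|\le1$ and $|J\setminus I|\le1$.*

(c) *Suppose $I$ maximizes $\gamma(I)$ over $C(X)$, where $\gamma\in\mathbb R^X$. If $\varphi$ is nondecreasing and $\varphi(0)=0$, then $I$ also maximizes $\sum_{e\in I}\varphi(\gamma_e)$.*

*Proof.* (a) Fix $I\subseteq X$. Choose $g$ positive on $I$ and negative on $X\setminus I$. Outside $X$, make it so negative that every subset of $X$ is heavier than every other set. Then $C^g(Y)\subseteq X$, so (S) gives $C^g(Y)=C^g(X)$. Since $I$ is the heaviest of all sets, it belongs to either family exactly when it equals this common choice.

(b) Perturb an objective that is maximized exactly on the edge. This gives a tie-breaking $g$ under which $I$ is the heaviest member of $C(X)$ and $J$ is the second heaviest. If $e\in I\setminus J$, then $C^g(X-e)=J$ by (a), and so $I-e\subseteq J$ by (S). The other bound is symmetric.

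(c) By (b), each neighbor of $I$ has the form $I-e$, $I+f$, or $I-e+f$. Optimality gives $\gamma_e\ge0$, $\gamma_f\le0$, or $\gamma_f\le\gamma_e$, respectively. The function $\varphi$ preserves these relations, and a vertex with no better neighbor is optimal. □

We use two classical facts. An integral polytope whose edges are parallel to unit vectors or differences of unit vectors is an integral generalized polymatroid (see Fujishige [10]). The intersection of two integral generalized polymatroids is integral (Frank and Tardos [8]). By Lemma 2.1(b), any product of polytopes $P_v(X_v)$ on disjoint ground sets is an integral generalized polymatroid.

A set $S\subseteq E_v$ is *acceptable* if $S\in C_v(S)$. For such a set, define
$$W_v(S)=\{e\in E_v: S\in C_v(S+e)\},$$
$$D_v(S)=\{e\in E_v:\text{no member of }C_v(S+e)\text{ contains }e\}.$$
Thus $v$ gains nothing from a contract in $W_v(S)$, and would lose by signing one in $D_v(S)$. Lemma 2.1(a) gives $S\subseteq W_v(S)$ and $D_v(S)\subseteq W_v(S)\setminus S$. It also shows that if $S\in C_v(X)$, then $S$ is acceptable and
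$$X\subseteq W_v(S),\qquad \{e\in X: e\text{ lies in no member of }C_v(X)\}\subseteq D_v(S).\tag{1}$$

A *matching* is a set $S\subseteq E$ such that every $S_v$ is acceptable. It is *strongly stable* if no contract makes one of its agents better off without making the other worse off. That is,
$$e\in W_v(S_v)\cup D_w(S_w)\quad\text{for every } e=vw,\text{ with its agents in either order.}$$
It is *super-stable* if $e\in D_v(S_v)\cup D_w(S_w)$ for every $e=vw\notin S$. For responsive agents these are the usual notions. Without ties, both are ordinary stability. With ties, such matchings may fail to exist.

### 2.2. The polytope

Besides $x_e$, we use variables $b_e^v$ and $t_e^v$ for each agent $v$ of $e$. They will be the bottom and the top of $e$ in the packing of $v$. For every $e=vw$, in either order, we require
$$x_e\ge0,\qquad b_e^v\ge0,\qquad b_e^v+x_e\le t_e^v,\qquad b_e^v+t_e^w=1.\tag{2}$$

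A *comb* of $v$ is a pair $(I,Z)$ of subsets of $E_v$ with $I\in C_v(I\cup Z)$. Put
$$L_v(I,Z)=x(Z)+b^v(I\cap Z)+t^v(I\setminus Z).$$
The *comb inequalities* are
$$L_v(I,Z)\le x(E_v)\quad\text{if every }J\in C_v(I\cup Z)\text{ contains }I\setminus Z,\tag{3}$$
$$L_v(I,Z)\le |I|\quad\text{if every }J\in C_v(I\cup Z)\text{ has }|J\cap Z|\le|I\cap Z|.\tag{4}$$
Let $Q$ be the polytope defined by (2)–(4).

**Lemma 2.2.** *Let $S$ be acceptable to $v$, and let $D\subseteq D_v(S)$ and $W\subseteq W_v(S)$. Then $(x,b^v,t^v)=(\chi^S,\chi^D,\chi^W)$ satisfies the comb inequalities of $v$.*

*Proof.* We may take $D=D_v(S)$ and $W=W_v(S)$. Partition $S\cup I$ into
$$B_1=I\cap Z,\qquad B_2=S\setminus B_1,\qquad B_3=I\setminus(Z\cup S),$$
and let $Z'=(S\cap Z)\setminus I\subseteq B_2$. Choose a tie-breaking $g$ as follows.

- For (3), $g$ is positive on $B_1$ and negative on $B_2\cup B_3$. Each $|g_e|$ with $e\in B_3$ exceeds the total absolute weight of $B_1\cup B_2$.
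- For (4), $g$ is positive on $B_1\cup B_2$ and negative on $B_3$. Each $g_e$ with $e\in B_1$ exceeds the total absolute weight of $B_2\cup B_3$.

We first show that $C^g(I\cup Z')$ avoids $Z'$. By Lemma 2.1(a), $I\in C(I\cup Z')\subseteq C(I\cup Z)$. In case (3), every member of $C(I\cup Z')$ arises from $I$ by deleting elements of $B_1$ and adding elements of $Z'$. Hence $C^g(I\cup Z')=I$. In case (4), the heaviest member contains $B_1$, and so it contains no further element of $Z$.

Next, let $e\in B_3\cap W$. Then $S\in C(S+e)$, and in both cases $S$ is heavier than every subset of $S+e$ containing $e$. Hence $e\notin C^g(S+e)$. The same conclusion holds for $e\in B_1\cap D$ by the definition of $D$.

By (S), the set $J=C^g(S\cup I)$ therefore avoids the disjoint sets $Z'$, $B_1\cap D$, and $B_3\cap W$. Since $S\subseteq W$,
$$L_v(I,Z)=|S\cap I|+|Z'|+|B_1\cap D|+|B_3\cap W|\le|S|+|I|-|J|.$$
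In case (3), $|J|\ge|C^g(I\cup Z')|=|I|$. In case (4), $|J|\ge|C^g(S)|=|S|$. □

Every strongly stable matching $S$ now gives a $0/1$ point of $Q$ with $x=\chi^S$. For each $e=vw$, select one of its agents, say $v$. Let $b_e^v$ and $t_e^v$ indicate membership of $e$ in $D_v(S_v)$ and $W_v(S_v)$, and define $b_e^w,t_e^w$ by (2). By strong stability, $b_e^w=1$ implies $e\in D_w(S_w)$, and $t_e^w=1$ implies $e\in W_w(S_w)$. So Lemma 2.2 applies to all agents. We call this point a *lift* of $S$. In a two-sided market, the *$U$-lift* always selects the university and the *$A$-lift* always selects the student.

For responsive agents the inequalities simplify. Given a nonempty $I\subseteq E_v$, let $K$ be the indifference class of its worst contracts. Let $H$ be the set of contracts that $v$ strictly prefers to those in $K$.

**Lemma 2.3.** *Given (2), the comb inequalities of a responsive agent $v$ are equivalent to $x(E_v)\le q_v$ together with*
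$$t^v(I)\le x(H\cup K),\qquad t^v(I\cap H)+b^v(I\cap K)\le x(H)\qquad(I\subseteq E_v,\ |I|=q_v).\tag{5}$$

*Proof.* The quota inequality follows from (4) with $Z=E_v$ and $I\in C(E_v)$. The inequalities (5) are (3) with $Z=E_v\setminus(H\cup K)$ and with $Z=E_v\setminus H$.

For the converse, all members of $C(I\cup Z)$ have the same size, so the conditions in (3) and (4) coincide. Let $(I,Z)$ satisfy them. By (2), $L_v(I,Z)\le x(Z\setminus I)+t(I)$.

If $|I|<q_v$, then $Z\subseteq I$, so $L_v(I,Z)\le t(I)\le|I|$. Extending $I$ to $q_v$ contracts and applying (5) also gives $t(I)\le x(E_v)$.

If $|I|=q_v$, it suffices to prove $L_v(I,Z)\le x(E_v)$. The set $Z\setminus I$ avoids $H$. If it also avoids $K$, the first inequality in (5) gives the bound. Otherwise, any element of $I\cap K$ can be exchanged for an element of $Z\setminus I$, so $I\cap K\subseteq Z$. Then
$$L_v(I,Z)\le x(E_v\setminus H)+b(I\cap K)+t(I\cap H)\le x(E_v).\qquad\square$$

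## 3. Geometry of fractional strongly stable matchings

### 3.1. Decomposition

Agent $v$ regards each $e\in E_v$ with $x_e>0$ as an item of area $x_e$. It packs these items from height $0$ upward, in phases. Suppose a phase begins at height $\theta$. Let $r_e$ be the area of $e$ not yet packed, and let $R=\{e:r_e>0\}$. If $R$ is empty, the procedure stops. Otherwise the phase has two steps.

1. Among the points $y\in P_v(R)$ that maximize $\sum_{e\in R}\big(r_e/x_e-(1-\theta)\big)y_e$, select the unique one that minimizes $\sum_{e\in R}(y_e-x_e)^2/x_e$.
2. Raise the height, packing each item $e$ with width $y_e$, until some item is exhausted.

The agent thus packs a mixture of its best choices from the remaining items, and favors the items that are furthest behind schedule. The quadratic rule is in the spirit of Fujishige's lexicographically optimal base [9], which is also used for tie-breaking in [15]. The procedure sees only $C_v$ and the restriction of $x$ to $E_v$. For a responsive agent without ties, $P_v(R)$ is a single point and the procedure is the bin packing of [25].

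Fix $(x,b,t)\in Q$. A height $\theta\in(0,1)$ is *regular* if it differs from all $b_e^v$ and $t_e^v$. By (2), $1-\theta$ is then regular too. Define the *menu* and the *cross-section* of $v$ at $\theta$ by
$$X_v(\theta)=\{e\in E_v:t_e^v>\theta\},\qquad y_e^v(\theta)=\begin{cases}x_e/(t_e^v-b_e^v)&\text{if }b_e^v<\theta<t_e^v,\\0&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Consider a market satisfying (S), a point $(x,b,t)\in Q$, and a regular height $\theta$.*

(a) *The procedure of each agent $v$ packs each item $e$ as a rectangle, with bottom $b_e^v$, top $t_e^v$, and width $x_e/(t_e^v-b_e^v)$. In particular, the rectangles produced by the two agents of $e$ are mirror images about height $1/2$.*

(b) *For each $v$, the cross-section $y^v(\theta)$ lies in $P_v(X_v(\theta))$ and has total width $x(E_v)$. No member of $C_v(X_v(\theta))$ contains a contract with $b_e^v>\theta$.*

(c) *Suppose the market is two-sided. Put $\theta_u=\theta$ for $u\in U$ and $\theta_a=1-\theta$ for $a\in A$. Then the vectors $y^v(\theta_v)$ are restrictions of one vector $y(\theta)\in\mathbb R^E$. This vector is a convex combination of strongly stable matchings $S$ that satisfy $S_v\in C_v(X_v(\theta_v))$ for every $v$.*

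Every agent is indifferent among the matchings in (c). As $\theta$ rises, the universities choose from shrinking menus and the students from growing ones.

### 3.2. Example

There are three responsive universities and five students of quota one. Lists run from best to worst, and parentheses mark ties.

| University (quota) | List | Student | List |
|---|---|---|---|
| $u_1$ (2) | $(a_1\,a_2\,a_3),\ a_4,\ a_5$ | $a_1$ | $u_2,\ u_1$ |
| $u_2$ (1) | $(a_2\,a_3),\ a_5,\ a_1$ | $a_2$ and $a_3$ | $u_3,\ (u_1\,u_2)$ |
| $u_3$ (2) | $(a_4\,a_5),\ (a_2\,a_3)$ | $a_4$ | $u_1,\ u_3$ |
| | | $a_5$ | $u_1,\ u_2,\ u_3$ |

The following matchings are strongly stable. Let $x$ be their average.

| Matching | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|
| $M_1$ | $a_1,a_2$ | $a_3$ | $a_4,a_5$ |
| $M_2$ | $a_1,a_3$ | $a_2$ | $a_4,a_5$ |
| $M_3$ | $a_1,a_4$ | $a_5$ | $a_2,a_3$ |
| $M_4$ | $a_4,a_5$ | $a_1$ | $a_2,a_3$ |

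The items of $u_1$ have areas $\frac34,\frac14,\frac14,\frac12,\frac14$. It first packs $a_1,a_2,a_3$ with widths $1,\frac12,\frac12$, up to height $\frac12$. It then packs $a_1,a_4$ up to height $\frac34$, and $a_4,a_5$ up to height $1$. Together with the packings of $u_2$ and $u_3$, this gives the successive cross-sections $\frac12(M_1+M_2)$, $M_3$, and $M_4$.

Breaking the ties arbitrarily would not work. If $u_1$ and $u_2$ both ranked $a_3$ last in their ties, both would place $a_2$ at the bottom of a bin.

### 3.3. Proof of Theorem 3.1

We first combine comb inequalities of a single agent.

**Lemma 3.1.** *Let $X\subseteq E_v$, $\lambda\in[0,1]^X$, and $\theta\in(0,1)$. Let $I$ maximize $\sum_{e\in I}(\lambda_e-1+\theta)$ over $C_v(X)$. Then every point of $Q$ satisfies*
$$\sum_{e\in X}\lambda_ex_e+\sum_{e\in I}\big(\lambda_eb_e^v+(1-\lambda_e)t_e^v-\theta\big)\le(1-\theta)\,x(E_v).\tag{6}$$

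*Proof.* For $\tau\in(0,1)$, let $Z_\tau=\{e\in X:\lambda_e>\tau\}$. By Lemma 2.1(a), $I\in C(I\cup Z_\tau)\subseteq C(X)$. Put $\sigma=\tau-1+\theta$.

If $\sigma<0$, apply Lemma 2.1(c) with $\varphi(s)=-1$ for $s\le\sigma$ and $\varphi(s)=0$ otherwise. It shows that $I$ minimizes $|J\setminus Z_\tau|$ over $J\in C(X)$. Every member of $C(I\cup Z_\tau)$ therefore contains $I\setminus Z_\tau$, and (3) applies to $(I,Z_\tau)$.

If $\sigma\ge0$, take $\varphi(s)=1$ for $s>\sigma$ and $\varphi(s)=0$ otherwise. Then $I$ maximizes $|J\cap Z_\tau|$, and (4) applies.

Integrating these inequalities over $\tau$ gives
$$\sum_{e\in X}\lambda_ex_e+\sum_{e\in I}\big(\lambda_eb_e^v+(1-\lambda_e)t_e^v\big)\le(1-\theta)x(E_v)+\theta|I|.\qquad\square$$

For regular $\theta$, let $\lambda_e^v(\theta)$ be the fraction of the interval $[b_e^v,t_e^v]$ above $\theta$. It is $1$ if $\theta<b_e^v$, it is $0$ if $\theta>t_e^v$, and it is $(t_e^v-\theta)/(t_e^v-b_e^v)$ in between. Put
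$$m_v(\theta)=\sum_{e\in E_v}\lambda_e^v(\theta)x_e,\qquad\gamma_e^v(\theta)=\lambda_e^v(\theta)-1+\theta.$$
Thus $m_v(\theta)$ is the area that lies above the line at height $\theta$.

**Lemma 3.2.** *For every agent $v$ and regular $\theta$:*

(i) *$m_v(\theta)=(1-\theta)x(E_v)$;*

(ii) *no member of $C_v(X_v(\theta))$ contains a contract with $b_e^v>\theta$;*

(iii) *$y^v(\theta)$ lies in the face of $P_v(X_v(\theta))$ that maximizes $\gamma^v(\theta)$.*

*Proof.* Apply Lemma 3.1 with $X=X_v(\theta)$, $\lambda=\lambda^v(\theta)$, and a maximizer $I$. For $e\in X$, the quantity $\lambda_eb_e^v+(1-\lambda_e)t_e^v$ equals $\max(b_e^v,\theta)$. Hence
$$m_v(\theta)+\sum_{e\in I}\max(b_e^v-\theta,0)\le(1-\theta)x(E_v).\tag{7}$$
Add these inequalities over all agents, at both heights $\theta$ and $1-\theta$. The right-hand sides sum to $2x(E)$. By (2), $\lambda_e^v(\theta)+\lambda_e^w(1-\theta)=1$ for $e=vw$, so the terms $m_v$ alone also sum to $2x(E)$. Consequently every inequality (7) is tight, and the sum over $I$ in it vanishes. This proves (i).

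It also shows that $I$ has no contract with $b_e^v>\theta$. These contracts are exactly those with $\gamma_e^v(\theta)\ge\theta$. By Lemma 2.1(c), $I$ has as many of them as any member of $C_v(X)$. This proves (ii).

For (iii), fix $c\in\mathbb R^{E_v}$. Define $\lambda'$ by adding $\varepsilon c_e/(t_e^v-b_e^v)$ to $\lambda_e$ whenever $b_e^v<\theta<t_e^v$. Take $\varepsilon>0$ so small that $\lambda'\in[0,1]^X$ and that every maximizer $I'$ for $\lambda'$ in Lemma 3.1 is also a maximizer for $\lambda$. By (ii), each $e\in I'$ has $b_e^v<\theta<t_e^v$. Inequality (6) for $\lambda'$ and $I'$ therefore reads
$$m_v(\theta)+\varepsilon\,c\cdot y^v(\theta)-\varepsilon\,c(I')\le(1-\theta)x(E_v).$$
By (i), $c\cdot y^v(\theta)\le c(I')$. Since $c$ is arbitrary and $\chi^{I'}$ lies in the face, no hyperplane separates $y^v(\theta)$ from the face. □

*Proof of Theorem 3.1.* **Part (b).** Differentiating Lemma 3.2(i) shows that the total width is $x(E_v)$. The other assertions follow from Lemma 3.2(ii) and (iii).

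**Part (a).** Fix $v$. If $x_e>0$, then $t_e>b_e$, so $\lambda_e$ and $\gamma_e$ extend continuously to all heights. We prove by induction that $r_e=\lambda_e(\theta)x_e$ throughout the procedure. This holds at height $0$.

Suppose a phase starts at $\theta_0$ with $R\ne\emptyset$, and let $\theta_1=\min_{e\in R}t_e>\theta_0$. No rectangle of positive area ends strictly between $\theta_0$ and $\theta_1$. Since the total width is constant, none begins there either. Thus $y^v(\theta)$ equals a fixed vector $y$, supported on $R$, at all regular heights in $(\theta_0,\theta_1)$.

At such a height $R\subseteq X_v(\theta)$, and $y$ is a convex combination of members of $C(X_v(\theta))$ contained in $R$. Lemmas 2.1(a) and 3.2(iii) show that $y$ maximizes $\gamma(\theta)$ over $P(R)$. For $e\in R$,
$$\gamma_e(\theta)=\gamma_e(\theta_0)+(\theta-\theta_0)(1-y_e/x_e).$$
Letting $\theta$ decrease to $\theta_0$, we see that $y$ lies in the face $F$ of $P(R)$ that maximizes $\gamma(\theta_0)$. This is the face used in Step 1. The linear function given by $\gamma(\theta_0)$ is constant on $F$, so $y$ maximizes $\sum_e(1-y_e/x_e)z_e$ over $z\in F$. This is the first-order condition for minimizing the strictly convex function $\sum_e(z_e-x_e)^2/x_e$ on $F$. Hence Step 1 selects $y$, and Step 2 runs exactly to $\theta_1$.

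**Part (c).** By (2), the two agents of a contract assign it the same width at their respective heights. So $y(\theta)$ is well defined. By (b), it lies in
$$\prod_{u\in U}P_u(X_u(\theta))\ \cap\ \prod_{a\in A}P_a(X_a(1-\theta)).$$
This intersection of two integral generalized polymatroids is integral. Hence $y(\theta)$ is a convex combination of sets $S$ with $S_v\in C_v(X_v(\theta_v))$ for all $v$. By (1) and (b), each such $S$ is a matching and satisfies
$$\{e:t_e^v>\theta_v\}\subseteq W_v(S_v),\qquad\{e:b_e^v>\theta_v\}\subseteq D_v(S_v).\tag{8}$$
For $e=vw$, in either order, (2) gives $t_e^v>\theta_v$ or $b_e^w>\theta_w$. So $S$ is strongly stable. □

### 3.4. Consequences

For $E_0\subseteq E$, call a strongly stable matching *$E_0$-stable* if each $e=vw\in E_0\setminus S$ lies in $D_v(S_v)\cup D_w(S_w)$. This is the non-uniform stability of Kamiyama [17]. It is strong stability for $E_0=\emptyset$ and super-stability for $E_0=E$.

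**Theorem 3.2.** *Assume (S).*

(a) *In a two-sided market, $Q$ is integral. For any $E_0\subseteq E$, the face of $Q$ on which $t_e^v-b_e^v=x_e$ for all $e\in E_0$ projects onto the convex hull of the $E_0$-stable matchings.*

(b) *In any market, the vertices of $Q$ are half-integral.*

*Proof.* (a) Given a point of $Q$, draw $\theta$ uniformly from $(0,1)$ and then draw $S$ from the combination in Theorem 3.1(c). Round $x$ to $\chi^S$. Round each $b_e^v$ and $t_e^v$ to $1$ if it exceeds $\theta_v$, and to $0$ otherwise. The rounded point satisfies (2), because $S$ lies in the support of $y(\theta)$. It satisfies the comb inequalities by (8) and Lemma 2.2. Its expectation is the given point. Thus $Q$ is integral.

Now let the given point lie on the stated face, and let $e\in E_0$. If $b_e^v<\theta_v<t_e^v$, then $e$ has width one and belongs to $S$. Otherwise $b_e^v>\theta_v$ for one of its agents $v$, and $e\in D_v(S_v)$ by (8). So $S$ is $E_0$-stable.

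Conversely, let $S$ be $E_0$-stable. For each $e\in E_0\setminus S$, select an agent $v$ with $e\in D_v(S_v)$. The resulting lift lies on the face.

(b) We use the standard bipartite double cover. It has copies $v',v''$ of each agent and copies $v'w''$, $w'v''$ of each contract $vw$. Duplicating coordinates maps $Q$ into the polytope of the cover. Averaging the two copies maps that polytope into $Q$ and undoes the duplication. Hence $Q$ is the image of an integral polytope under averaging. □

For one-to-one markets without ties, part (b) corresponds to the theorem of Abeledo and Rothblum [1] on stable roommates.

**Corollary 3.1.** *If $v$ is responsive, then $x(E_v)$ is the same integer at all points of $Q$.*

*Proof.* All members of $C_v(X_v(\theta))$ have the same size, so $x(E_v)$ is an integer by Theorem 3.1(b). The claim follows because $Q$ is convex. □

We now return to admissions. Suppose that the market is two-sided and each student is responsive with quota one. For $e=ua$, define the *weak tooth* and the *strict tooth*
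$$T^{\ge}(e)=\{f\in E_a:f\succeq_ae\},\qquad T^{>}(e)=\{f\in E_a:f\succ_ae\}.$$

**Theorem 3.3.** *Suppose students are responsive with quota one and universities satisfy (S). The convex hull of the strongly stable matchings is described by $x\ge0$, by $x(E_a)\le1$ for $a\in A$, and by the universities' inequalities (3)–(4) with*
$$b_e^u=1-x(T^{\ge}(e)),\qquad t_e^u=1-x(T^{>}(e)).\tag{9}$$
*For a responsive university $u$, these inequalities can be replaced by $x(E_u)\le q_u$ and, for all $I\subseteq E_u$ with $|I|=q_u$,*
$$x(H\cup K)+\sum_{e\in I}x(T^{>}(e))\ge q_u,\tag{10}$$
$$x(H)+\sum_{e\in I\cap H}x(T^{>}(e))+\sum_{e\in I\cap K}x(T^{\ge}(e))\ge q_u.\tag{11}$$

*Proof.* The $A$-lift of a strongly stable matching satisfies (9), so the system is valid. Conversely, given a solution $x$, put $b_e^a=x(T^{>}(e))$ and $t_e^a=x(T^{\ge}(e))$. Then (2) holds, and the students' inequalities (5) hold with equality. By Lemma 2.3 we have a point of $Q$, and Theorem 3.2 applies. Substituting (9) in (5) gives (10) and (11). □

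**Remark.** Without ties, (10) and (11) are both the comb inequality of [2], and every rectangle has width one. Theorem 3.1(a) then says that item $e$ starts at height $1-x(T^{\ge}(e))$, which is part (a) of [25, Theorem 3.1]. Parts (b) and (c) of that theorem follow because each student's rectangles are stacked in preference order and each cross-section is a matching.

## 4. Applications

### 4.1. Fairness

Median stable matchings were found for strict preferences in [25, 26], and for strict substitutable preferences under further conditions by Chen et al. [4]. The packing gives a version with ties.

**Theorem 4.1.** *Let $S^1,\dots,S^N$ be strongly stable matchings of a two-sided market satisfying (S), and let $1\le k\le N$. Let $Y_v(j)$ be the set of contracts that lie in at least $j$ of the sets $W_v(S_v^i)$. There is a strongly stable matching $S^*$ with*
$$S_u^*\in C_u(Y_u(k))\quad(u\in U),\qquad S_a^*\in C_a(Y_a(N+1-k))\quad(a\in A).$$
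*Up to indifference, $S^*$ gives each responsive university the $k$th best of its $N$ assignments, and each responsive student the $k$th worst.*

*Proof.* Average the $U$-lifts of the matchings, and separately their $A$-lifts. The two points have the same $x$. By Theorem 3.1(a), they have the same cross-sections.

Take $(k-1)/N<\theta<k/N$. The first point has $X_u(\theta)=Y_u(k)$, and the second has $X_a(1-\theta)=Y_a(N+1-k)$. Let $S^*$ occur in the decomposition of $y(\theta)$ for the first point. It satisfies the condition for universities.

For a student $a$, let $R$ be the support of $y(\theta)$ in $E_a$. Then $S_a^*\in C_a(R)$ by Lemma 2.1(a). Theorem 3.1(b) for the second point shows that $R\subseteq Y_a(N+1-k)$ and that $R$ contains a member of $C_a(Y_a(N+1-k))$. Lemma 2.1(a) now gives the condition for students.

It remains to show that the sets $W_v(S_v^i)$ of a responsive agent $v$ are nested. This extends a theorem of Roth and Sotomayor [22] to ties. Let $S,S'$ be two of its assignments, with associated sets $W,D$ and $W',D'$. By Corollary 3.1, $|S|=|S'|$. Average the lifts of the two matchings from the side of $v$. Equating the total widths below and above height $1/2$ gives
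$$|S\setminus W'|+|S'\setminus W|=|S\cap D'|+|S'\cap D|.\tag{12}$$

If $|S|<q_v$, then $W=S$, $W'=S'$, and $D=D'=\emptyset$. So $S=S'$.

Otherwise, $W$ consists of $S$ and all contracts no better than its worst one, and likewise for $W'$. Assume that the worst contract of $S$ is at least as good as that of $S'$, so that $S\cap D'=\emptyset$. If the two are tied, then $S'\cap D=\emptyset$ too. If not, then $|S\setminus W'|=|S\setminus S'|=|S'\setminus S|\ge|S'\cap D|$. In both cases (12) gives $S'\subseteq W$, and hence $W'\subseteq W$.

A responsive agent has $S\in C_v(W_v(S))$, so a larger $W$ means a better assignment. Thus $Y_v(j)$ is the set $W$ of the $j$th best assignment, and the last claim follows. □

For odd $N$ and $k=(N+1)/2$, every responsive agent receives its median assignment.

### 4.2. Admissions with couples

Consider the market of Theorem 3.3. As in [25], each couple $\{p,p'\}$ of students partitions the universities into regions, and both partners rank the regions in the same strict order. Within a region we allow each partner an arbitrary ranking with ties. For a region $G$, let $E_p(G)$ be the set of contracts of $p$ in $G$.

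**Theorem 4.2.** *Add to the system of Theorem 3.3 the equations $x(E_p(G))=x(E_{p'}(G))$ for all couples and their regions. The result describes the convex hull of the strongly stable matchings in which each couple is either unmatched or placed in a single region.*

*Proof.* The equations are clearly valid. Given a solution, let $\sigma_j$ be the common total of $x$ on the $j$ best regions of a couple, with $\sigma_0=0$. Under the heights used in Theorem 3.3, both partners' rectangles for region $j$ lie between $\sigma_{j-1}$ and $\sigma_j$. By Corollary 3.1, either both partners are always unmatched or both are always matched. In the latter case, every matching drawn from $y(\theta)$ places both in the region with $\sigma_{j-1}<1-\theta<\sigma_j$. □

### 4.3. Separation

The system has exponentially many inequalities, but the proof of Theorem 3.1 shows how to find a violated one.

**Theorem 4.3.** *Assume (S), and suppose an oracle returns a maximum-weight member of $C_v(X)$ for any $v$, $X$, and rational weights. Then the system (2)–(4) can be separated in oracle-polynomial time.*

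*Proof.* First check (2). The regular heights form $O(|E|)$ intervals, and the set of their midpoints is symmetric about $1/2$. For each midpoint and each agent, compute a maximizer $I$ and test (7). A violated instance of (6) is an average of $O(|E|)$ explicit comb inequalities, so one of them is violated.

If all these tests pass, the proof of Lemma 3.2 gives (i) and (ii) at the midpoints. Test (iii) by the equivalence of optimization and separation (Grötschel et al. [12]). If it fails, we obtain a separating vector $c$. The perturbation in Lemma 3.2, with $\varepsilon$ of polynomial bit length, then yields a violated instance of (6).

Suppose that no test fails. Menus, cross-sections, and the sets $\{e:b_e^v>\theta\}$ are constant on each interval. Integrating over $\theta$ and using (1) expresses each $(x,b^v,t^v)$, restricted to $E_v$, as a convex combination of vectors covered by Lemma 2.2. So all comb inequalities hold. □

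## 5. Concluding remarks

Under Assumption (S), the packing theorem of [25] extends to ties once the items may have fractional width and each horizontal cut is read as a lottery. Two-sidedness is needed only to decompose that lottery; the rectangles exist in every market.

Three limits remain. We do not treat weak stability, for which the hardness results of [20] rule out an efficiently separable description unless P = NP. When both sides may sign several contracts, our description keeps the height variables, and we do not have an equally explicit one in $x$ alone. Finally, (S) requires substitutability under every tie-breaking. We do not know whether a similar geometry exists for the weaker notions of substitutable correspondence discussed in [3].

## References

[1] Abeledo, H. G., U. G. Rothblum. 1994. Stable matchings and linear inequalities. *Discrete Appl. Math.* **54** 1–27.

[2] Baïou, M., M. Balinski. 2000. The stable admissions polytope. *Math. Programming* **87** 427–439.

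[3] Bando, K., K. Imamura, Y. Kawase. 2025. Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265.

[4] Chen, P., M. Egesdal, M. Pycia, M. B. Yenmez. 2016. Median stable matchings in two-sided markets. *Games Econom. Behav.* **97** 64–69.

[5] Faenza, Y., X. Zhang. 2020. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.

[6] Fleiner, T. 2003. A fixed-point approach to stable matchings and some applications. *Math. Oper. Res.* **28** 103–126.

[7] Fleiner, T. 2003. On the stable $b$-matching polytope. *Math. Social Sci.* **46** 149–158.

[8] Frank, A., É. Tardos. 1988. Generalized polymatroids and submodular flows. *Math. Programming* **42** 489–563.

[9] Fujishige, S. 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* **5** 186–196.

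[10] Fujishige, S. 2005. *Submodular Functions and Optimization*, 2nd ed. Elsevier, Amsterdam.

[11] Gale, D., L. S. Shapley. 1962. College admissions and the stability of marriage. *Amer. Math. Monthly* **69** 9–15.

[12] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[13] Hu, C., V. K. Garg. 2021. Characterization of super-stable matchings. arXiv:2105.09602.

[14] Huang, C.-C. 2010. Classified stable matching. *Proc. 21st ACM-SIAM Sympos. Discrete Algorithms*, 1235–1253.

[15] Imamura, K., Y. Kawase. 2026. Stable and fair random allocations in a two-sided discrete-concave market. arXiv:2606.18574.

[16] Irving, R. W. 1994. Stable marriage and indifference. *Discrete Appl. Math.* **48** 261–272.

[17] Kamiyama, N. 2024. Non-uniformly stable matchings. arXiv:2408.16271.

[18] Kamiyama, N. 2026. Non-uniformly stable common independent sets. arXiv:2601.11153.

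[19] Kunysz, A. 2018. An algorithm for the maximum weight strongly stable matching problem. *Proc. ISAAC 2018*, LIPIcs **123**, 42:1–42:13.

[20] Manlove, D. F., R. W. Irving, K. Iwama, S. Miyazaki, Y. Morita. 2002. Hard variants of stable marriage. *Theoret. Comput. Sci.* **276** 261–279.

[21] Roth, A. E., U. G. Rothblum, J. H. Vande Vate. 1993. Stable matchings, optimal assignments, and linear programming. *Math. Oper. Res.* **18** 803–828.

[22] Roth, A. E., M. Sotomayor. 1989. The college admissions problem revisited. *Econometrica* **57** 559–570.

[23] Rothblum, U. G. 1992. Characterization of stable matchings as extreme points of a polytope. *Math. Programming* **54** 57–67.

[24] Rothvoß, T. 2013. Some 0/1 polytopes need exponential size extended formulations. *Math. Programming* **142** 255–268.

[25] Sethuraman, J., C.-P. Teo, L. Qian. 2006. Many-to-one stable matching: Geometry and fairness. *Math. Oper. Res.* **31** 581–596.

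[26] Teo, C.-P., J. Sethuraman. 1998. The geometry of fractional stable matchings and its applications. *Math. Oper. Res.* **23** 874–891.

[27] Vande Vate, J. H. 1989. Linear programming brings marital bliss. *Oper. Res. Lett.* **8** 147–153.
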